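# Streaming Robust Principal Component Analysis with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming robust PCA, with the sum-of-distances loss, for learners that predict rank-$k$ projections in $\mathbb R^d$ and keep $S$ bits between rounds. For $4\le k<d$, every such learner has regret at least $T^{1-2/(k+1)}/\sqrt{kS}$, up to logarithmic factors, on some i.i.d. stream of $T$ points in the unit ball. For i.i.d. streams we match this bound up to logarithmic factors in two regimes: hyperplanes in fixed dimension with polylogarithmic memory, and $\log T\le k<d\le\mathrm{polylog}\,T$ with any $S\le T$.

## 1. Introduction

Principal component analysis (PCA) fits a subspace to data by minimizing squared distances. It suits streams because a small state is enough: Oja's algorithm keeps a $d\times k$ matrix, and matrix gradient descent (MGD) keeps a $d\times d$ matrix. Squared distances are sensitive to outliers, however, and a standard remedy is to minimize the distances themselves (Lerman et al., 2015).

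Marinov, Mianjy & Arora (2018) show that a variant of MGD, called `abs`-MGD, has regret $\sqrt{kT}$ for this robust loss. Its iterates lie in the convex hull of the rank-$k$ projections, so they need not describe subspaces. The authors point to two improvements. One is to justify rounding the iterates to projections. The other is to find Oja-like updates that keep the iterates low rank, at least for stochastic data.

In this paper, we show that for $k\ge4$ neither improvement can preserve $\sqrt T$ regret on general distributions, if numbers are stored with polylogarithmically many bits. The obstacle is memory, and it persists when computation is free.

Our first contribution is a lower bound of $\tilde\Omega(T^{1-2/(k+1)}/\sqrt{kS})$ for every $S$-bit learner that predicts rank-$k$ projections, where $4\le k<d$. Here $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log T$. Our second contribution is a pair of algorithms that match it on i.i.d. streams:

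| Rank and dimension | Memory | Minimax regret |
|---|---|---|
| fixed $k\le3$, $d=k+1$ | $C_k\log^2T\le S\le\mathrm{polylog}\,T$ | $\tilde\Theta(\sqrt T)$ |
| fixed $k\ge4$, $d=k+1$ | $S\le\mathrm{polylog}\,T$, with $S\ge C_k\log^2T$ | $\tilde\Theta(T^{(k-1)/(k+1)})$ |
| $\log T\le k<d\le\mathrm{polylog}\,T$ | $1\le S\le T$ | $\tilde\Theta(T/\sqrt S)$ |

In the last row, `abs`-MGD needs polylogarithmically many bits. A learner that attains the same regret with actual subspaces needs, up to logarithmic factors, enough memory to store the whole stream.

To our knowledge, no memory–regret lower bound was known for this problem. Clarkson & Woodruff (2015) prove that the batch problem is NP-hard, which restricts time rather than memory. Li, Wang & Woodruff (2020) prove space lower bounds for sketches that report the cost of a queried hyperplane on a worst-case dataset. Our learner only has to find one good subspace, and it may draw many fresh samples. Small-memory algorithms exist for the squared loss (arXiv:2612.21107), and for contaminated PCA under assumptions on the inliers (Diakonikolas et al., 2023).

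The closest techniques come from memory–sample tradeoffs for identifying one of $N$ distributions, each within a factor $1\pm\varepsilon$ of a reference distribution. For pairwise uncorrelated perturbations, Dagan & Shamir (2018) prove that $ST$ must be of order $N/\varepsilon^2$ up to logarithms, but only when $\varepsilon\lesssim N^{-3}$. Building on Raz (2016), Garg et al. (2021) show that learning noisy parities on $n$ bits needs $\Omega(n^2/\varepsilon)$ memory or $2^{\Omega(n)}$ samples. A recent preprint (arXiv:2612.49123) obtains the optimal memory bound for that problem. A sample bound of the form $N^{\Omega(1)}$ does not determine a regret exponent. We need a bound linear in $N$, valid for $\varepsilon$ nearly as large as $S^{-1/2}$, that also improves when the perturbations have small variance. We prove such a bound here.

Section 2 fixes the model. Section 3 gives the general memory–sample tradeoff, and Section 4 applies it to robust PCA. Sections 5 and 6 give the matching algorithms, and Section 7 discusses what remains open. All proofs are in the Appendix.

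## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\mathcal P_k$ for the set of rank-$k$ orthogonal projections on $\mathbb R^d$. Logarithms are natural, $T\ge3$, and $S\ge1$ is an integer. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Online Setting.** In round $t$ the learner predicts $\mathrm P^{(t)}$ and then sees $\mathrm x_t$, with $\|\mathrm x_t\|\le1$. Its regret is
$$R_{\mathtt{abs}}(T)=\sum_{t=1}^T\|\mathrm x_t-\mathrm P^{(t)}\mathrm x_t\|-\min_{\mathrm P\in\mathcal P_k}\sum_{t=1}^T\|\mathrm x_t-\mathrm P\mathrm x_t\|.$$

**Bounded Memory.** An *$S$-bit learner* starts from a fixed state $v_0$ and follows
$$\mathrm P^{(t)}=\pi_t(v_{t-1})\in\mathcal P_k,\qquad v_t=\varphi_t(v_{t-1},\mathrm x_t)\in\{0,1\}^S.$$
The maps $\pi_t,\varphi_t$ are arbitrary measurable maps. They may depend on $T$ and on a random seed that is independent of the data. The learner sees $\mathrm x_t$ exactly, and it is not charged for the seed or for work within a round.

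For example, `abs`-MGD can run with $O(d^2\log(dT))$ bits: store entries to precision $1/(dT^2)$ and project back onto the feasible set before use. This moves each iterate by at most $T^{-2}$ in Frobenius norm and adds $O(1)$ to the usual telescoping regret bound. Composing this implementation with any rounding rule gives an $S$-bit learner.

**Stochastic Setting.** Let the points be i.i.d. from a distribution $\mathcal D$ on the unit ball. We study
$$\mathcal R_{k,d}(T,S)=\inf_{S\text{-bit learners}}\ \sup_{\mathcal D}\ \mathbb E[R_{\mathtt{abs}}(T)].$$
Lower bounds on this quantity also hold for adversarial streams. Put $F(\mathrm P)=\mathbb E\|\mathrm x-\mathrm{Px}\|$ and $F^*=\min_{\mathcal P_k}F$. Let $F_n$ be the empirical version of $F$ on $n$ samples.

**Lemma 2.1.** We have $\mathbb E\sup_{\mathcal P_k}|F_n-F|\le C\sqrt{dk\log(2n)/n}$. Moreover, every learner satisfies
$$0\le\mathbb E[R_{\mathtt{abs}}(T)]-\sum_{t=1}^T\mathbb E[F(\mathrm P^{(t)})-F^*]\le C\sqrt{dkT\log T}.$$

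## 3. Learning a Weak Perturbation with Bounded Memory

Let $\mathcal D_0$ be a distribution on any sample space. Let $\mathrm h=(h_1,\dots,h_N)$ be a function on this space with values in $[-1,1]^N$, such that
$$\mathbb E_{\mathcal D_0}\mathrm h=0,\qquad \mathbb E_{\mathcal D_0}\langle\mathrm a,\mathrm h\rangle^2\le\sigma^2\|\mathrm a\|^2\quad\text{for all }\mathrm a\in\mathbb R^N.\tag{1}$$
For $0<\varepsilon\le1$, let $\mathcal D_i$ have density $1+\varepsilon h_i$ with respect to $\mathcal D_0$.

**Theorem 3.1** (Memory–sample tradeoff)**.** There are absolute constants $c_0,C>0$ such that the following holds. Put $\Lambda=\log(NT)$, and assume (1) and $\varepsilon^2S\Lambda^6\le c_0$. Draw $i$ uniformly from $[N]$. Suppose an $S$-bit algorithm reads $t\le T$ independent samples from $\mathcal D_i$ in one pass, and then computes from its state a list $G\subseteq[N]$ of size at most $K$. Then
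$$\Pr(i\in G)\le C\left(\frac{\Lambda K}{N}+\frac{\Lambda^5S\varepsilon^2\sigma^2T}{N}+\frac1T\right).$$

For one pass, and up to logarithms, this replaces the condition $\varepsilon\lesssim N^{-3}$ of Dagan & Shamir (2018) by $\varepsilon\lesssim S^{-1/2}$. As they observe, some condition is necessary, since a learner with enough memory can simply store the samples it needs.

The proof follows the vector of likelihood ratios of the memory state and clips its large entries, in the spirit of the truncations of Garg, Raz & Tal (2018). Bounding the clipped mass by the same amount in every round would lose a factor of $T$. We instead let the clipping level be one plus the number of ones in the binary expansion of $t$. A clipped entry must then have grown by one within a dyadic time window, and these windows have total length $O(T\log T)$.

## 4. A Lower Bound for Robust Streaming PCA

**Theorem 4.1** (Regret with bounded memory)**.** There are absolute constants $c,T_0>0$ such that, for all $4\le k<d$, $S\ge1$ and $T\ge T_0$,
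$$\mathcal R_{k,d}(T,S)\ \ge\ \frac{c\,T^{1-2/(k+1)}}{\sqrt{S(k+\log T)}\,\log^4T}.$$

The hard distributions perturb a Gaussian in $\mathbb R^{k+1}$ by an oscillation concentrated within distance about $1/\omega$ of a hidden hyperplane. Related hidden-direction constructions appear in Diakonikolas, Kane & Stewart (2017) and Bruna et al. (2021). Up to logarithms, there are $\omega^k$ nearly orthogonal perturbations, each of variance $1/\omega$, and finding the right one is worth $\varepsilon/\omega^2$ per round. With $\varepsilon\approx S^{-1/2}$, Theorem 3.1 keeps the hyperplane hidden for about $\omega^{k+1}$ rounds.

Now fix $4\le k<d$. Any Oja-like update, and any rounding of `abs`-MGD, has worst-case regret $\tilde\Omega(T^{(k-1)/(k+1)})$ when run with polylogarithmic precision. This is $T^{3/5}$ at $k=4$, and the exponent tends to one as $k$ grows. Conversely, regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(T^{(k-3)/(k+1)})$ bits.

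## 5. Learning Hyperplanes with Polylogarithmic Memory

**Theorem 5.1** (Exact exponent for hyperplanes)**.** For each $k\ge1$ there is a constant $C_k$ such that, whenever $S\ge C_k\log^2T$,
$$\mathcal R_{k,k+1}(T,S)\le C_k\,T^{\max\{1/2,\ (k-1)/(k+1)\}}\log^2T.$$
For fixed $k$ and $S\le\mathrm{polylog}\,T$, this bound is optimal up to powers of $\log T$.

The upper bound holds for every distribution on the unit ball, with no density assumption. The algorithm traverses a dyadic tree of normal vectors depth first, and solves a nearly convex problem in each leaf. Gogate et al. (2026) also use dyadic cells and local convexity, for weighted low-rank approximation, but keep all cells in memory. To visit the cells one at a time, we estimate differences of subgradients along the tree. Only samples whose orthogonal hyperplane crosses the current cell affect such a difference, so most cells need few samples.

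## 6. The Tradeoff at Logarithmic Rank

**Theorem 6.1** (Memory–regret tradeoff)**.** For $1\le k<d\le T$ and $1\le S\le T$,
$$\mathcal R_{k,d}(T,S)\le C\,d\sqrt k\,\log T\cdot\frac T{\sqrt S}.$$
Consequently, if $\log T\le k<d\le\mathrm{polylog}\,T$, then $\mathcal R_{k,d}(T,S)=\tilde\Theta(T/\sqrt S)$ for all $1\le S\le T$.

The algorithm here fills its memory with the first points of the stream and ignores the rest. In the stated range, no use of the later points improves its worst-case regret by more than logarithmic factors.

## 7. Discussion

In fixed dimension with $k\ge4$, regret $\tilde O(\sqrt T)$ on i.i.d. data is compatible with any two of three requirements: the robust loss, rank-$k$ predictions, and polylogarithmic memory. Rounded MGD gives up the first, `abs`-MGD gives up the second, and empirical risk minimization gives up the third. Theorem 4.1 shows that no algorithm meets all three. A rounding guarantee at this rate must therefore use assumptions on the data, such as those of Lerman et al. (2015).

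Several cases remain open. We do not determine the minimax regret for $k\le3$ and $d>k+1$, which includes fitting a line in high dimension. For fixed $k\ge4$, we do not have matching bounds when $d>k+1$ or when $S$ is a power of $T$. Our algorithms need i.i.d. data and are not claimed to run in time polynomial in $d$ and $k$.

## References

- *An Optimal Memory Lower Bound for Learning Parity with Noise.* arXiv:2612.49123.
- Bercu, B. and Touati, A. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
- Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.
- Clarkson, K. and Woodruff, D. Input sparsity and hardness for robust subspace approximation. *FOCS*, 2015.
- Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.
- Diakonikolas, I., Kane, D., Pensia, A., and Pittas, T. Nearly-linear time and streaming algorithms for outlier-robust PCA. *ICML*, 2023.
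- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Garg, S., Kothari, P., Liu, P., and Raz, R. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320, 2021.
- Garg, S., Raz, R., and Tal, A. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
- Gogate, N., Lu, A., Woodruff, D., and Zhou, S. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.
- Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- Haviv, I. and Regev, O. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
- Lerman, G., McCoy, M., Tropp, J., and Zhang, T. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 2015.
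- Li, Y., Wang, R., and Woodruff, D. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
- Marinov, T. V., Mianjy, P., and Arora, R. Streaming principal component analysis in noisy settings. *ICML*, 2018.
- *Nearly Optimal Online PCA with Linear Memory.* arXiv:2612.21107.
- Raz, R. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.
- Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

## Appendix

### A. Proof of Lemma 2.1

By a volume argument, the orthonormal $d\times k$ frames have a $1/n$-net in operator norm of size at most $(3n)^{dk}$. This gives a $2/n$-net of $\mathcal P_k$. The loss lies in $[0,1]$ and is $1$-Lipschitz in $\mathrm P$ for the operator norm. Hoeffding's inequality over the net gives the first claim.

Since $\mathrm x_t$ is independent of $\mathrm P^{(t)}$, the middle expression in the second claim equals $T(F^*-\mathbb E\min F_T)$. This is nonnegative and at most $T\,\mathbb E\sup|F_T-F|$. ∎

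### B. Proof of Theorem 3.1

We first prove a one-sided restricted isometry bound for adapted vectors. It uses Maurey's sampling argument, as Rudelson & Vershynin (2008) and Haviv & Regev (2016) do for independent vectors. A bias bound that is uniform over distributions on the hypotheses also appears in arXiv:2612.49123. We write $\mathbb E_{s-1}$ for expectation given the past.

**Lemma B.1.** Let $\zeta_1,\dots,\zeta_\tau\in[-1,1]^N$ be adapted to a filtration, with $\tau\le T$. With probability at least $1-T^{-4}$, every probability vector $\mathrm a\in\mathbb R^N$ satisfies
$$\sum_s\langle\mathrm a,\zeta_s\rangle^2\le C\sum_s\mathbb E_{s-1}\langle\mathrm a,\zeta_s\rangle^2+C\Lambda^3.$$

*Proof.* Let $\nu_s$ be the law of $\zeta_s$ given the past. Let $\beta$ range over $2^{-j}$ for $1\le j\le\lceil\log_2T\rceil$, and put $n_\beta=\lceil32\beta^{-2}\log(8T)\rceil$. Let $\mathcal A_\beta$ be the set of averages of $n_\beta$ standard basis vectors, so that $|\mathcal A_\beta|\le N^{n_\beta}$.

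An indicator $I$ with conditional mean $p$ satisfies $\mathbb E_{s-1}e^{I-2p}\le1$. By Markov's inequality and a union bound, with probability at least $1-T^{-4}$, all $\beta$ and all $\mathrm b\in\mathcal A_\beta$ satisfy
$$\#\{s:|\langle\mathrm b,\zeta_s\rangle|>\beta/2\}\le2\sum_s\nu_s\big(|\langle\mathrm b,\zeta\rangle|>\beta/2\big)+n_\beta\log N+5\log T.\tag{2}$$

Fix an outcome on which (2) holds, a probability vector $\mathrm a$, and a scale $\beta$. Form $\mathrm b\in\mathcal A_\beta$ from $n_\beta$ independent indices drawn from $\mathrm a$. For each fixed $\zeta\in[-1,1]^N$, Hoeffding's inequality gives $\Pr_{\mathrm b}(|\langle\mathrm a-\mathrm b,\zeta\rangle|>\beta/4)\le1/(4T)$. Hence some $\mathrm b\in\mathcal A_\beta$ has
$$\#\{s:|\langle\mathrm a-\mathrm b,\zeta_s\rangle|>\beta/4\}+\sum_s\nu_s\big(|\langle\mathrm a-\mathrm b,\zeta\rangle|>\beta/4\big)\le\tfrac12.$$
The first term is an integer, so it is zero. Applying (2) to this $\mathrm b$ gives
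$$\#\{s:|\langle\mathrm a,\zeta_s\rangle|>\beta\}\le2\sum_s\nu_s\big(|\langle\mathrm a,\zeta\rangle|>\beta/4\big)+C\beta^{-2}\Lambda^2.$$
Multiply by $4\beta^2$ and sum over the $O(\Lambda)$ scales. The lemma follows because, for $|y|\le1$,
$$y^2\le T^{-2}+\sum_\beta4\beta^2\mathbf 1\{|y|>\beta\},\qquad\sum_\beta4\beta^2\mathbf 1\{|y|>\beta/4\}\le86y^2.\qquad∎$$

*Proof of Theorem 3.1.* Condition on the seed, and extend the algorithm arbitrarily to $T$ rounds. Unsubscripted $\Pr$ and $\mathbb E$ now refer to samples from $\mathcal D_0$, and $\Pr_i$ refers to samples from $\mathcal D_i$. States of probability zero under $\mathcal D_0$ have probability zero under every $\mathcal D_i$, so we ignore them.

Let $B_t$ be one plus the number of ones in the binary expansion of $t$, and put $B=2+\log_2T\ge B_t$. For $t\ge1$, let $\tau_t$ be the largest power of two dividing $t$. Then
$$B_{t-\tau_t}=B_t-1,\qquad\sum_{t\le T}\tau_t\le BT.\tag{3}$$
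Set $\mathrm L_0=(1,\dots,1)$ and define, entrywise,
$$\xi_t=\varepsilon\,\mathrm L_{t-1}\odot\mathrm h(\mathrm x_t),\qquad\mathrm L'_t=\mathbb E[\mathrm L_{t-1}+\xi_t\mid v_t],\qquad\mathrm L_t=\min\{\mathrm L'_t,B_t\}.$$
Both $\mathrm L_t$ and $\mathrm L_t'$ are functions of $v_t$. We have $0\le\mathrm L_t\le B_t$, $\mathrm L'_t\le2B$, $\|\xi_t\|_\infty\le\varepsilon B$, and $\mathbb E_{t-1}\xi_t=0$. Let $m_t=m_t(v_t)$ be the number of *clipped* indices, meaning those with $L'_{t,i}>B_t$.

**Step 1: it suffices to count clipped indices.** We claim that $\Pr_i(v_t=v)\ge\mathbb E[L_{t,i}\mathbf 1\{v_t=v\}]$. This holds for $t=0$, and inductively
$$\begin{aligned}\Pr\nolimits_i(v_t=v)&=\sum_{v'}\Pr\nolimits_i(v_{t-1}=v')\,\mathbb E\big[(1+\varepsilon h_i(\mathrm x))\mathbf 1\{\varphi_t(v',\mathrm x)=v\}\big]\\&\ge\mathbb E[L'_{t,i}\mathbf 1\{v_t=v\}]\ \ge\ \mathbb E[L_{t,i}\mathbf 1\{v_t=v\}].\end{aligned}$$
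Therefore $\Pr_i(i\notin G)\ge\mathbb EL_{t,i}-B\Pr(i\in G)$. Also $\mathbb E\mathrm L'_s=\mathbb E\mathrm L_{s-1}$, and clipping an entry removes at most $2B$. Thus $\sum_i\mathbb EL_{t,i}\ge N-2B\sum_{s\le t}\mathbb Em_s$, and
$$\frac1N\sum_i\Pr\nolimits_i(i\in G)\le\frac{BK}N+\frac{2B}N\sum_{s\le T}\mathbb Em_s.\tag{4}$$

**Step 2: a clipped entry has grown within its window.** Now fix any $t\in[T]$, and let $W=\{t-\tau_t+1,\dots,t\}$. For $s<t$, the state $v_t$ is conditionally independent of $\mathrm x_1,\dots,\mathrm x_s$ given $v_s$. Hence
$$\mathbb E[\mathrm L_s\mid v_t]\le\mathbb E[\mathrm L'_s\mid v_t]=\mathbb E[\mathrm L_{s-1}+\xi_s\mid v_t].$$
Telescoping over $W$ and using (3), we obtain entrywise
$$\mathrm L'_t\le B_t-1+\mathbb E\Big[\sum_{s\in W}\xi_s\,\Big|\,v_t\Big].$$
For each state $v$ with $m_t(v)\ge1$, let $\mathrm a_v$ be the uniform probability vector on its clipped indices. These are at most $2^S$ deterministic vectors, and $\|\mathrm a_v\|^2=1/m_t(v)$. Writing $M(\mathrm a)=\sum_{s\in W}\langle\mathrm a,\xi_s\rangle$, we conclude that
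$$\mathbb E[M(\mathrm a_v)\mid v_t=v]\ge1.\tag{5}$$

**Step 3: few entries can grow together.** Put
$$U(\mathrm a)=\sum_{s\in W}\langle\mathrm a,\xi_s\rangle^2,\qquad V(\mathrm a)=\sum_{s\in W}\mathbb E_{s-1}\langle\mathrm a,\xi_s\rangle^2.$$
By (1), $V(\mathrm a)\le\tau_t\varepsilon^2B^2\sigma^2\|\mathrm a\|^2$. Apply Lemma B.1 to the vectors $\xi_s/(\varepsilon B)$. Except with probability $T^{-4}$, all probability vectors satisfy
$$U(\mathrm a)\le CV(\mathrm a)+C\varepsilon^2B^2\Lambda^3.$$

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It gives the self-normalized bound of Bercu & Touati (2008): for fixed $\mathrm a$ and $\lambda$,
$$\mathbb E\exp\Big(\lambda M(\mathrm a)-\tfrac{\lambda^2}2\big(U(\mathrm a)+V(\mathrm a)\big)\Big)\le1.$$
Take $u=S+4\log T$ and $\lambda=8u$. By Markov's inequality and a union bound over states, except with probability $T^{-4}$, every $\mathrm a_v$ satisfies
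$$M(\mathrm a_v)\le\tfrac18+4u\big(U(\mathrm a_v)+V(\mathrm a_v)\big).$$
We have $u\le5S\Lambda$ and $B\le C\Lambda$, so $u\varepsilon^2B^2\Lambda^3\le Cc_0$. Choose $c_0$ small enough. Then, outside an event $\mathcal E$ of probability at most $2T^{-4}$,
$$M(\mathrm a_v)\le\frac14+\frac{C\Lambda^3S\varepsilon^2\sigma^2\tau_t}{m_t(v)}\qquad\text{for all }v\text{ with }m_t(v)\ge1.\tag{6}$$

Call $v$ *typical* if $\Pr(\mathcal E\mid v_t=v)\le1/(4BT)$. By Markov's inequality, $v_t$ is atypical with probability at most $8BT^{-3}$. We always have $|M(\mathrm a_v)|\le BT$. So for typical $v$, the event $\mathcal E$ contributes at most $1/4$ to the left side of (5). Comparing (5) with (6) gives $m_t(v)\le C\Lambda^3S\varepsilon^2\sigma^2\tau_t$ for every typical $v$. Hence
$$\mathbb Em_t\le C\Lambda^3S\varepsilon^2\sigma^2\tau_t+8BNT^{-3}.$$
Substitute this into (4), and use (3) together with $B^2\le CT$. ∎

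### C. Proof of Theorem 4.1

**The construction.** Set
$$N=\lceil T^{k/(k+1)}\rceil,\qquad\Delta=\tfrac12N^{-1/k},\qquad\omega=\frac{\sqrt{2\log N}}\Delta,\qquad r^2=2(k+1)+24\log\omega.$$
Since $T^{4/5}\le N\le T$ and $\omega\ge\sqrt{8\log N}$, taking $T_0$ large makes $\omega$ large uniformly in $k$.

By volume, a maximal $\Delta$-separated subset of the ball of radius $1/2$ in $\mathbb R^k$ has at least $(2\Delta)^{-k}=N$ points. Choose $N$ of them, $\mathrm b_1,\dots,\mathrm b_N$, and define unit vectors $\theta_i=(\mathrm b_i,\sqrt{1-\|\mathrm b_i\|^2})\in\mathbb R^{k+1}$. For $i\ne j$ we have $\|\theta_i-\theta_j\|\ge\Delta$ and $\|\theta_i+\theta_j\|\ge\sqrt3\ge\Delta$.

Let $\mathcal D_0$ be the law of $\mathrm g\sim\mathcal N(0,\mathrm I_{k+1})$, with expectation $\mathbb E_0$. Define
$$f_i(\mathrm g)=\int_1^2\cos(s\omega\langle\theta_i,\mathrm g\rangle)\,ds,\qquad h_i=\tfrac12(f_i-\mathbb E_0f_i).$$
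Then $|h_i|\le1$ and $\mathbb E_0f_i=\int_1^2e^{-s^2\omega^2/2}ds\ge0$.

In the $i$-th instance, we draw $\mathrm g$ from $\mathcal D_i=(1+\varepsilon h_i)\mathcal D_0$ and present
$$\mathrm x=\frac{\mathrm g}r\,\mathbf 1\{\|\mathrm g\|\le r\}\in\mathbb R^{k+1}\subseteq\mathbb R^d.$$
For a unit vector $\mathrm w\in\mathbb R^{k+1}$, put $\Gamma_i(\mathrm w)=-\mathbb E_0\big[h_i(\mathrm g)\,|\langle\mathrm w,\mathrm x\rangle|\big]$. By rotation invariance of $\mathcal D_0$,
$$\mathbb E_{\mathcal D_i}|\langle\mathrm w,\mathrm x\rangle|=\mu-\varepsilon\Gamma_i(\mathrm w),\tag{7}$$
where $\mu$ depends on neither $i$ nor $\mathrm w$.

**Lemma C.1.** Let $\gamma=1/(8r\omega^2)$. For $T\ge T_0$:

1. Condition (1) holds with $\sigma^2=2/\omega$.
2. $\Gamma_i(\theta_i)\ge\gamma$ for every $i$.
3. For every unit $\mathrm w$, the set $G(\mathrm w)=\{i:\Gamma_i(\mathrm w)\ge\gamma/2\}$ has at most $512\omega^3$ elements.

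*Proof.* (1) The Gaussian characteristic function gives
$$\mathbb E_0f_if_j=\frac12\sum_\pm\int_1^2\!\!\int_1^2\exp\Big(-\frac{\omega^2}2\|s\theta_i\pm s'\theta_j\|^2\Big)\,ds\,ds'.$$
Now $\|s\theta_i\pm s'\theta_j\|^2=(s-s')^2+ss'\|\theta_i\pm\theta_j\|^2$, and $e^{-\omega^2\Delta^2/2}=1/N$. So the diagonal entries of this matrix are at most $\sqrt{2\pi}/\omega$, and the others lie in $[0,\sqrt{2\pi}/(N\omega)]$. Its operator norm is at most its largest row sum, which is at most $2\sqrt{2\pi}/\omega$. Centering can only decrease the associated quadratic form, and halving the functions divides it by four.

(2) Let $\psi(y)=ye^{-y^2/2}$. Three integrations by parts give, for $b>0$,
$$\int_0^\infty\psi(y)\cos(by)\,dy=-\frac1{b^2}+\frac1{b^3}\int_0^\infty\psi'''(y)\sin(by)\,dy=-\frac1{b^2}+O(b^{-3}).$$
Take $b=s\omega$, integrate over $s\in[1,2]$, and use $\mathbb E_0f_i\ge0$. This gives
$$-\mathbb E_0\big[h_i\,|\langle\theta_i,\mathrm g\rangle|\big]\ge\frac{\sqrt{2/\pi}}{4\omega^2}-\frac C{\omega^3}.$$
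Under $\mathcal D_0$ we have $\Pr(\|\mathrm g\|>r)\le2^{(k+1)/2}e^{-r^2/4}\le\omega^{-6}$. By Cauchy–Schwarz, restricting to $\|\mathrm g\|\le r$ changes the left side by at most $\omega^{-3}$. Divide by $r$. Since $\sqrt{2/\pi}/4>1/8$, the claim holds for large $\omega$.

(3) For any unit $\mathrm a\in\mathbb R^N$, Cauchy–Schwarz and part (1) give
$$\sum_ia_i\Gamma_i(\mathrm w)\le\sigma\big(\mathbb E_0\langle\mathrm w,\mathrm x\rangle^2\big)^{1/2}\le\sigma/r.$$
Thus $\sum_i\Gamma_i(\mathrm w)^2\le\sigma^2/r^2$, and $|G(\mathrm w)|\le4\sigma^2/(r\gamma)^2=512\omega^3$. ∎

**The reduction.** Fix an $S$-bit learner and its seed. The kernel of $\mathrm P^{(t)}$ has dimension $d-k$, so it contains a unit vector $\mathrm w_t\in\mathbb R^{k+1}$. Choose $\mathrm w_t$ as a function of $v_{t-1}$. For every $\mathrm x$,
$$\|\mathrm x-\mathrm P^{(t)}\mathrm x\|\ge|\langle\mathrm w_t,\mathrm x\rangle|.$$
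The projection onto $\theta_i^\perp\cap\mathbb R^{k+1}$ has rank $k$ and loss exactly $|\langle\theta_i,\mathrm x\rangle|$ on our data. By (7) and Lemma C.1(2), in the $i$-th instance,
$$F(\mathrm P^{(t)})-F^*\ge\frac{\varepsilon\gamma}2\,\mathbf 1\{i\notin G(\mathrm w_t)\}.\tag{8}$$

Take $\varepsilon=c_1/(\sqrt S\log^3T)$. Since $\Lambda\le2\log T$, a small absolute $c_1$ ensures $\varepsilon^2S\Lambda^6\le c_0$. The learner is also an $S$-bit algorithm on the stream of vectors $\mathrm g_t$. So Theorem 3.1 applies to the list $G(\mathrm w_t)$, with $K=512\omega^3$. Because $k\ge4$,
$$\frac{\Lambda K}N\le CN^{3/k-1}\log^{5/2}T\le CT^{-1/5}\log^{5/2}T.$$
Also $\sigma^2\le N^{-1/k}$ and $T\le N^{1+1/k}$, so
$$\frac{\Lambda^5S\varepsilon^2\sigma^2T}N\le\Lambda^5S\varepsilon^2\le\frac C{\log T}.$$
For uniform $i$ and $T\ge T_0$, it follows that $\Pr(i\in G(\mathrm w_t))\le1/2$ in every round.

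Sum (8) over $t$, and average over $i$ and the seed. By Lemma 2.1, some instance has $\mathbb E[R_{\mathtt{abs}}(T)]\ge\varepsilon\gamma T/4$. Finally, $\omega^2\le CT^{2/(k+1)}\log T$ and $r^2\le C(k+\log T)$. ∎

### D. Proof of Theorem 5.1

In this section $d=k+1$, and constants may depend on $k$. Put $\kappa=\max\{2,(k+1)/2\}$. For $\mathrm w\ne0$, define
$$\Phi(\mathrm w)=\mathbb E|\langle\mathrm w,\mathrm x\rangle|,\qquad F(\mathrm w)=\Phi(\mathrm w)/\|\mathrm w\|,\qquad\mathrm a(\mathrm w)=\mathbb E[\operatorname{sign}(\langle\mathrm w,\mathrm x\rangle)\,\mathrm x].$$
Thus $F(\mathrm w)$ is the expected loss of the hyperplane $\mathrm w^\perp$. For all $\mathrm u$ we have $\langle\mathrm a(\mathrm w),\mathrm u\rangle\le\Phi(\mathrm u)$, with equality at $\mathrm u=\mathrm w$.

**Lemma D.1.** Let $0<\delta\le1/4$ and $\ell=\log(1/\delta)$. There is a procedure with $C\ell^2$ bits of memory that, with probability at least $1-\delta$, reads at most $C\ell^2\delta^{-\kappa}$ samples and returns $\mathrm w$ with $F(\mathrm w)\le F^*+C\ell\delta$.

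*Proof.* **The tree.** Every hyperplane has a normal in one of the $d$ faces $\{\mathrm w:w_j=1,\ \|\mathrm w\|_\infty\le1\}$. On these faces $1\le\|\mathrm w\|\le\sqrt d$, and both $\mathrm w\mapsto\mathrm w/\|\mathrm w\|$ and $F$ are $1$-Lipschitz. Subdivide each face dyadically into closed $k$-dimensional cubes, called cells, until the side length lies in $[\sqrt\delta,2\sqrt\delta)$. There are $O(\ell)$ levels. The procedure visits the cells depth first. Let $\mathrm w_Q$ be the center of a cell $Q$.

Say that $\mathrm x$ *crosses* $Q$ if $\mathrm x\ne0$ and $\mathrm x^\perp$ meets $Q$. Let $p_Q$ be the probability of this event. An affine hyperplane in a face meets $O(\rho^{1-k})$ cells of side $\rho$, and there are $O(\rho^{-k})$ such cells in all. Hence
$$\sum_{Q\text{ of side }\rho}(p_Q+\rho)\le C\rho^{1-k}.\tag{9}$$

**The estimates.** Every estimate below uses fresh samples, and there are at most $C\ell\delta^{-k/2}$ estimates. We choose the constants in the sample sizes so that all the stated concentration bounds hold together with probability at least $1-\delta$.

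On entering a cell $Q$ of side $\rho$, compute the frequency $\hat p$ of crossings among $\lceil C\ell/\rho\rceil$ samples, and set $\bar p_Q=2(\hat p+\rho)$. Chernoff's bounds give
$$p_Q+\rho\le\bar p_Q\le4(p_Q+\rho).$$

A *query* at $\mathrm w\in Q$ estimates $\mathrm a(\mathrm w)-\mathrm a(\mathrm w_Q)$ by averaging
$$\mathrm y=\big(\operatorname{sign}\langle\mathrm w,\mathrm x\rangle-\operatorname{sign}\langle\mathrm w_Q,\mathrm x\rangle\big)\,\mathrm x$$
over $n_Q=\lceil C\ell\rho^2\bar p_Q/\delta^2\rceil$ samples. If $\mathrm y\ne0$, then $\mathrm x$ crosses $Q$, so $|\langle\mathrm u,\mathrm x\rangle|\le\sqrt k\rho$ for all $\mathrm u\in Q$. Therefore, for $\mathrm u\in Q$,
$$|\langle\mathrm u,\mathrm y\rangle|\le2\sqrt k\rho,\qquad\mathbb E\langle\mathrm u,\mathrm y\rangle^2\le4k\rho^2p_Q.$$
Since $\rho^2\ge\delta$, we have $n_Q\ge C\ell(\rho^2p_Q/\delta^2+\rho/\delta)$. By Bernstein's inequality, the estimation error has inner product at most $\delta$ in absolute value with each vertex of $Q$, and hence with every $\mathrm u\in Q$. We round the entries of each $\mathrm y$ to multiples of $\delta$ before summing, which adds $O(\delta)$ to this error.

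At a root, estimate $\mathrm a(\mathrm w_Q)$ to accuracy $O(\delta)$ directly from $\lceil C\ell/\delta^2\rceil$ samples, rounded in the same way. Before descending to a child, query its center. Summing estimates along the current path, each query at a point $\mathrm w$ of a leaf $Q$ yields a vector $\hat{\mathrm a}(\mathrm w)$ with
$$|\langle\hat{\mathrm a}(\mathrm w)-\mathrm a(\mathrm w),\mathrm u\rangle|\le C\ell\delta\qquad\text{for all }\mathrm u\in Q.\tag{10}$$

**Inside a leaf.** We use the classical center-of-gravity method, starting from $A_1=Q$. At step $j$, query the centroid $\mathrm w_j$ of $A_j$, put $\mathrm e_j=\mathrm w_j/\|\mathrm w_j\|$, and set
$$\lambda_j=\langle\hat{\mathrm a}(\mathrm w_j),\mathrm e_j\rangle,\qquad H_j=\{\mathrm u:\langle\hat{\mathrm a}(\mathrm w_j),\mathrm u\rangle\ge\lambda_j\langle\mathrm e_j,\mathrm u\rangle\},\qquad A_{j+1}=A_j\setminus H_j.$$
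By (10), $|\lambda_j-F(\mathrm w_j)|\le C\ell\delta$. In particular, $|\lambda_j|\le C$. The leaf has diameter $O(\sqrt\delta)$, so every $\mathrm u\in Q$ satisfies
$$0\le\|\mathrm u\|-\langle\mathrm e_j,\mathrm u\rangle=\frac{\|\mathrm u\|}2\Big\|\frac{\mathrm u}{\|\mathrm u\|}-\mathrm e_j\Big\|^2\le C\delta.$$
For $\mathrm u\in Q\cap H_j$, this and (10) give $\Phi(\mathrm u)\ge\langle\mathrm a(\mathrm w_j),\mathrm u\rangle\ge\lambda_j\|\mathrm u\|-C\ell\delta$. Thus
$$F(\mathrm u)\ge\lambda_j-C\ell\delta\qquad\text{for all }\mathrm u\in Q\cap H_j.\tag{11}$$

Within the affine span of the face, $H_j$ is either the whole space or a closed half-space containing $\mathrm w_j$. Grünbaum's theorem (1960) states that a closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. So the remaining volume falls below $\delta^k$ after $O(\ell)$ steps, at which point we leave the leaf.

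A minimizer of $F$ on $Q$ lies in some subcube of $Q$ of side $\delta$, and a point of that subcube must have been removed. By (11) and the Lipschitz property, $\min_j\lambda_j\le\min_QF+C\ell\delta$. Across all leaves, keep the queried point with the smallest $\lambda_j$, storing both the point and the value to precision $\delta$. Its loss is at most $F^*+C\ell\delta$.

**Resources.** By (9), one crossing estimate and one query in every cell of side $\rho$ use at most
$$C\ell\big(\rho^{-k-1}+\rho^{3-k}\delta^{-2}\big)\le C\ell\delta^{-\kappa}$$
samples in total, because $\sqrt\delta\le\rho\le2$. There are $O(\ell)$ internal levels with $2^k$ queries per cell, and one leaf level with $O(\ell)$ queries per cell. Including the root estimates, the total is $O(\ell^2\delta^{-\kappa})$.

The memory holds the best point so far, together with the integer sums and counts for the current path and the current leaf. These are $O(\ell)$ records of $O(\ell)$ bits each. The sets $A_j$ and their centroids are recomputed from these records. ∎

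*Proof of Theorem 5.1.* Divide time into epochs, where epoch $j$ has $2^j$ rounds. For $j$ beyond a constant, run Lemma D.1 during epoch $j$ with $\delta_j=(Cj^22^{-j})^{1/\kappa}$. Choose $C$ so that the sample bound of the lemma is at most $2^j$, and abandon the run if it has not finished when the epoch ends. Throughout epoch $j+1$, predict the resulting hyperplane, or an arbitrary one if none is available.

The expected excess loss per round in epoch $j+1$ is at most $Cj\delta_j\le Cj^22^{-j/\kappa}$. Summing over epochs and applying Lemma 2.1 gives regret at most $CT^{1-1/\kappa}\log^2T$, with $C\log^2T$ bits. Here $1-1/\kappa=\max\{1/2,(k-1)/(k+1)\}$.

For $k\ge4$, optimality follows from Theorem 4.1. For $k\le3$, let $\mathrm x$ be uniform on the $d$ standard basis vectors. A hyperplane with unit normal $\mathrm w$ has expected loss $\|\mathrm w\|_1/d\ge1/d$. If the first two basis vectors occur $n_1$ and $n_2$ times, the best hyperplane in hindsight loses at most $\min\{n_1,n_2\}$. Every learner therefore has expected regret at least $\frac12\mathbb E|n_1-n_2|=\Omega(\sqrt T)$. ∎

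### E. Proof of Theorem 6.1

Round the entries of each point toward zero to multiples of $T^{-2}$. Since $d\le T$, this moves the point by at most $1/T$, and the result fits in $b=\lceil Cd\log T\rceil$ bits. If $S<b$, the claimed bound exceeds $T$ and is trivial.

Otherwise, store the first $n=\lfloor S/b\rfloor\ge S/(2b)$ rounded points. In each round, predict a minimizer over $\mathcal P_k$ of the empirical loss on the points stored so far. By Lemma 2.1, the expected excess loss in round $t\ge2$ is at most
$$C\sqrt{\frac{dk\log T}{\min\{t-1,n\}}}+\frac2T.$$
Sum over $t$ and apply Lemma 2.1 again. Since $n\le T$,
$$\mathbb E[R_{\mathtt{abs}}(T)]\le CT\sqrt{\frac{dk\log T}n}\le C\,d\sqrt k\,\log T\cdot\frac T{\sqrt S}.$$
If $k\ge\log T$, then $T^{2/(k+1)}\le e^2$. When also $d\le\mathrm{polylog}\,T$, Theorem 4.1 therefore gives the matching bound $\tilde\Omega(T/\sqrt S)$. ∎
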